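\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\la{{\langle}}
\def\ra{{\rangle}}
\def\CE{{\mathcal E}}
\def\CP{{\mathcal P}}
\def\NN{{\mathbb N}}
\def\RR{{\mathbb R}}
\def\ve{{\varepsilon}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Wr}{Wr}

\begin{document}

\title[Orthogonal polynomials of large degree on curves]{Orthogonal polynomials of large degree on the curves $y^m=\phi(x)$ and Wronskians of Hermite polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the large-degree behaviour of the banded connection matrix between univariate orthogonal polynomials (OPs) and bivariate OPs on $y^m=\phi(x)$, where $m=1,2$ and $d=\deg\phi\geq m+2$. Let $c$ be the mean of the zeros of $\phi$. Up to signs and a fixed reordering, the matrix tends to the identity for Laguerre weights, for Jacobi weights if $c\neq0$, and for every weight on a compact interval not containing $c$. For the Hermite weight and $c\ne0$, it does so if and only if $c$ is not a zero of any of $d$ explicit Wronskians of Hermite polynomials. The first correction is then given by a rational solution of a Painlev\'e system, the dressing chain of period $d$. On quartics $y=\phi(x)$ with weight $e^{-x^2/2}$, convergence to the identity fails exactly for $c=0,\pm1,\pm5^{1/4}$.
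\end{abstract}
\maketitle

\section{Introduction}

Orthogonal polynomials (OPs) on quadratic curves~\cite{OX} and on cubic curves $y^2=\phi(x)$~\cite{FOX3} can be written down in terms of univariate OPs. For the curves $y^m=\phi(x)$ with $m=1,2$ and $d=\deg\phi\geq m+2$, Fasondini, Olver and Xu~\cite{FOX} replaced such formulae by a banded orthogonal connection matrix, which they compute with the Lanczos algorithm. Related banded matrices have since been used in spectral methods~\cite{YFO}. Large-degree results on curves exist for other quantities, such as Chebyshev constants of compact subsets~\cite{LM} and orthogonal sections on elliptic curves~\cite{Bertola}, but we know of none for the connection matrix.

In this paper we ask whether the explicit description returns in the limit: \emph{does an OP of high degree on the curve approach a single univariate OP, and if so, which one?} We find that the answer is governed by the mean $c$ of the zeros of $\phi$. With a suitable numbering, the $N$th OP on the curve is within $O(N^{-1})$ of the $N$th univariate OP for Laguerre weights, for Jacobi weights if $c\neq0$, and for completely arbitrary measures on a compact interval not containing $c$ (Theorem~\ref{thm:generic}).

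The Hermite weight is critical, and our main result concerns it (Theorem~\ref{thm:hermite}). There is a finite set $\CE_{m,d}$, consisting of the real zeros of $d$ Wronskians of Hermite polynomials, outside which the error is $O(N^{-1/2})$ and the diagonal recurrence coefficients are described by a rational solution of a Painlev\'e system evaluated at $c$. For $c\in\CE_{m,d}$ convergence fails. We prove this last statement except when $c=0$, $d\geq6$ is even and $\phi$ is not even, a case that we leave open. The exceptional values are also visible in determinantal point processes on the curve, where they can destroy the central limit theorem (Corollary~\ref{cor:dpp}).

Our approach is to compute the asymptotics of the maximal minors of the first $N$ columns of the connection matrix, which turn out to be Schur functions. Describing a space of functions by such minors is a standard idea from the theory of tau functions~\cite{SW}, and Schur functions were attached to the gap sequences of curves in~\cite{BLE}. The dressing chain is due to Veselov and Shabat~\cite{VS} and Adler~\cite{Adler}, and the rational solutions that we meet are among those constructed by Clarkson, G\'omez-Ullate, Grandati and Milson~\cite{CGGM}. What is new is their occurrence as limits for OPs on curves. Painlev\'e equations are familiar for recurrence coefficients of semiclassical weights~\cite{VA}; here they appear for the pure Gaussian weight and come from the curve.

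\section{Univariate OPs}

Let $\mu$ be a positive measure on $\RR$ with infinite support and finite moments, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We write $p_n=p_n(\mu)$ for its orthonormal OPs, with positive leading coefficients, and $\pi_n$ for the monic ones, so that
\[
xp_n=\beta_{n-1}p_{n-1}+\alpha_np_n+\beta_np_{n+1},\qquad \|\pi_{n+1}\|=\beta_n\|\pi_n\|.
\]
For a polynomial $f$, let $s_r(f)$ be the sum of the $r$th powers of its zeros, counted with multiplicity. Put
\[
c=s_1(\phi)/d,\qquad \rho_N=1+\max\{|x|:p_{2N}(x)=0\}.
\]
The zeros of $p_n$ are the eigenvalues of the $n\times n$ section $J_n$ of the Jacobi matrix $J$. Hence $s_r(p_n)=\operatorname{tr}J_n^r$ and, for fixed $j$ and $r$ and large $N$,
\begin{equation}\label{eq:crude}
|\alpha_{N+j}|\leq\rho_N,\qquad \beta_{N+j}\leq\rho_N,\qquad s_r(p_{N+j})=O(N\rho_N^r).
\end{equation}

The classical weights are the Jacobi weight $(1-x)^{\lambda}(1+x)^{\lambda'}$ on $(-1,1)$, the Laguerre weight $x^\lambda e^{-x}$ on $(0,\infty)$ and the Hermite weight $e^{-x^2/2}$ on $\RR$, where $\lambda,\lambda'>-1$. Whenever the weight $\phi w$ appears, $\phi$ is assumed positive on the open interval carrying $w$.

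\begin{prop}\label{prop:uni}
Let $w$ be classical and let $\mu=w$ or $\mu=\phi w$. As $N\to\infty$:
\begin{enumerate}
\item for Jacobi weights, $\beta_N\to1/2$, $\rho_N\leq2$, $s_1(p_N)=o(N)$ and $s_2(p_N)\sim N/2$;
\item for Laguerre weights, $\beta_N\sim N$, $\rho_N=O(N)$ and $s_1(p_N)\sim N^2$;
\item for the Hermite weight, $\beta_N\sim\sqrt N$, $\rho_N=O(\sqrt N)$ and
\[
s_1(p_N)=o(\sqrt N),\qquad s_2(p_N)=N^2+O(N),\qquad s_3(p_N)=O(N^{3/2}).
\]
\end{enumerate}
\end{prop}
\begin{proof}
Rakhmanov's theorem~\cite{Rakh} states that $\alpha_n\to0$ and $\beta_n\to1/2$ for a weight on $[-1,1]$ that is positive almost everywhere. This gives (1). For $\mu=w$, (2) follows from $\alpha_n=2n+\lambda+1$, $\beta_n^2=(n+1)(n+\lambda+1)$, and (3) from $\alpha_n=0$, $\beta_n^2=n+1$. The case $\mu=\phi w$ of (2) and (3) is proved in Appendix~\ref{sect:app}.
\end{proof}

\section{Bivariate OPs and their Wronskians}

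Throughout, $m\in\{1,2\}$ and $d\geq m+2$. As in~\cite{FOX}, the inner product of $F$ and $G$ on the curve is $\int(FG)(x,\phi(x))\,w(x)\,\mathrm{d}x$ if $m=1$. If $m=2$, it is the sum of the corresponding integrals over the two branches $y=\pm\sqrt{\phi(x)}$. The OPs of~\cite[sect.~5.4]{FOX} are, up to signs, the result of orthonormalising the monomials $x^iy^l$, $0\leq i<d$, ordered by total degree and then by $l$.

\subsection{Reduction to one variable}
Only the zeros of $\phi$ matter in the following definitions, so we take $\phi$ monic in them. List the products $x^i\phi^j$, with $0\leq i<d$ and $j\geq0$, by increasing $i+mj$, breaking ties by increasing $j$. Call them $f_0,f_1,\ldots$, and set
\[
k_a=\deg f_a,\qquad M_N=\{k_0,\ldots,k_{N-1}\},\qquad V_N=\spn\{f_0,\ldots,f_{N-1}\}.
\]
The sequence $(k_a)$ is a permutation of $\NN_0$ that depends only on $m$ and $d$. Let $q_N=q_N(\mu)$ be a unit vector of $V_{N+1}$ orthogonal to $V_N$ in $L^2(\mu)$, and define $Q=Q(\mu)$ by
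\[
q_N=\sum_jQ_{j,N}\,p_j,\qquad Q_{N,N}\geq0 .
\]

For $m=1$, the OPs on the curve are $\pm q_N(w)$, and the connection matrix of~\cite{FOX} is $Q(w)$ up to the signs of its columns. For $m=2$, even and odd powers of $y$ are orthogonal, so the OPs are $\pm q_N(w)/\sqrt2$ and $\pm yq_N(\phi w)/\sqrt2$. The connection matrix is then $Q(w)\oplus Q(\phi w)$, up to signs and to permutations of rows and columns that depend only on $d$. In both cases our question is whether $\|q_N-p_N\|\to0$.

Let $\CP_L$ be the space of polynomials of degree less than $L$, and let $I_L=\{0,\ldots,L-1\}$. Fix $N_0\geq1$ such that $x^{d-1}$ is among $f_0,\ldots,f_{N_0+d-1}$, and fix an integer $D$ larger than $N_0+d$ and than $k_0,\ldots,k_{N_0+d}$.

\begin{prop}\label{prop:period}
Let $N=K+L$, where $K\geq N_0$ and $L=nd$ with $n\in\NN_0$. Then
\begin{equation}\label{eq:period}
V_N=\CP_L\oplus\phi^nV_K,\qquad M_N=I_L\cup(M_K+L).
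\end{equation}
\end{prop}
\begin{proof}
Multiplication by $\phi$ is an order-preserving bijection from the list of products onto the sublist with $j\geq1$. The first $K+d$ products include $1,x,\ldots,x^{d-1}$, so the others among them are $\phi f_0,\ldots,\phi f_{K-1}$. This is the case $n=1$. The general case follows by induction, since $\CP_d\oplus\phi\CP_L=\CP_{L+d}$.
\end{proof}

From now on we choose $K$ with $N_0\leq K<N_0+d$. Then $N-D<L$ and
\begin{equation}\label{eq:window}
\CP_{L}\subset V_N\subset V_{N+1}\subset\CP_{N+D},
\end{equation}
which also shows that $Q$ is banded.

\subsection{Wronskians of Hermite polynomials}
Define $h_k=h_k(t;\sigma)$ by
\[
\sum_{k\geq0}h_ku^k=\exp(tu+\sigma u^2/2),\qquad h_k=0\quad(k<0).
\]
For $\sigma\neq0$ these are rescaled Hermite polynomials, and $h_k'=h_{k-1}$, where a prime denotes $\partial_t$. For a set $I\subset\NN_0$ with $N$ elements, put
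\[
\tau_{N,I}=\det\,(h_{k-j})_{k\in M_N,\ j\in I},
\]
with rows and columns in increasing order. For $j\geq1$, we write $\tau_N$, $\tau_N^{+j}$ and $\tau_N^{-j}$ when $I$ is, respectively,
\[
I_N,\qquad I_{N-1}\cup\{N-1+j\},\qquad I_{N+1}\setminus\{N-j\}.
\]
Thus $\tau_N$ is the Wronskian of the $h_k$ with $k\in M_N$, and $\tau_N^{+1}=\tau_N^{-1}=\tau_N'$. (The superscripts are labels, not powers.)

By \eqref{eq:period} and block triangularity, $\tau_{N,I}=0$ unless $I_L\subset I\subset I_{N+D}$, and in that case
\begin{equation}\label{eq:shift}
\tau_{N,I}=\tau_{K,(I\setminus I_L)-L}.
\end{equation}
Hence only finitely many polynomials $\tau_{N,I}$ occur, and $\tau_{N+d}=\tau_N$ for $N\geq N_0$. The formula for the Wronskian of monomials gives
\begin{equation}\label{eq:mono}
\tau_N(t;0)=\frac{\prod_{k<k'}(k'-k)}{\prod_kk!}\;t^{e_N},\qquad e_N=\sum_{a<N}(k_a-a)\geq0,
\end{equation}
where $k,k'\in M_N$. This is the leading term of $\tau_N(t;\sigma)$ for every $\sigma$, so $\tau_N\not\equiv0$.

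\section{Asymptotics of the connection matrices}\label{sect:asy}

In this section $N\to\infty$, possibly along a subsequence. Fix real $t$ and $\sigma$, let $(t_1,t_2,t_3,\ldots)=(t,\sigma,0,0,\ldots)$, and let $\kappa=\kappa_N$ be nonzero real numbers. Put
\[
\eta_N=\frac1{|\kappa|}+\max_{1\leq r\leq D,\ |j|\leq D}\left|\frac{s_r(p_{N+j})-Ns_r(\phi)/d}{\kappa^r}-t_r\right|.
\]
In sections~\ref{sect:minors}--\ref{sect:sym} we assume that
\begin{equation}\label{eq:H}
\eta_N\to0,\qquad \beta_{N+j}/\kappa\to0\quad\text{for each fixed }j,
\end{equation}
and all the $h_k$ and $\tau_{N,I}$ are evaluated at $(t;\sigma)$.

\subsection{Minors}\label{sect:minors}
Let $\Delta_{N,I}$ be the minor of $Q$ with rows $I$ and columns $I_N$. Define
\[
\omega_I=\prod_{j\in I}\|\pi_j\|\kappa^{-j},\qquad \ve_{j,k}=\frac{\beta_k\beta_{k+1}\cdots\beta_{j-1}}{\kappa^{j-k}}\quad(j>k).
\]
Replacing an element $k$ of $I$ by $j>k$ multiplies $\omega_I$ by $\ve_{j,k}$, which tends to zero if $j-N$ and $k-N$ are bounded.

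\begin{prop}\label{prop:minors}
Let $N'=N$ or $N'=N+1$. There is a number $A\neq0$, depending on $N$ and $N'$ but not on $I$, such that
\begin{equation}\label{eq:minors}
\Delta_{N',I}=A\,\omega_I\left(\tau_{N',I}+O(\eta_N)\right).
\end{equation}
Both $\Delta_{N',I}$ and $\tau_{N',I}$ vanish unless $I_L\subset I\subset I_{N+D}$.
\end{prop}
\begin{proof}
The last statement follows from \eqref{eq:period} and \eqref{eq:window}. By Proposition~\ref{prop:period}, a basis of $V_{N'}$ consists of $\pi_0,\ldots,\pi_{L-1}$ and the $\phi^nf_a$ with $a<N'-L$. Let $f$ be one of these $f_a$, of degree $k<D$, and expand
\begin{equation}\label{eq:expand}
\phi^nf=\sum_{j=0}^kE_j\pi_{L+j}+G,\qquad G\in\CP_L.
\end{equation}
Substitute $x=\kappa/u$. For a monic polynomial $g$ we have, as power series in $u$,
\[
x^{-\deg g}g(x)=\exp\Big(-\sum_{r\geq1}\frac{s_r(g)}{r\kappa^r}u^r\Big).
\]
Dividing \eqref{eq:expand} by $x^k\phi^n$, and noting that $G/(x^k\phi^n)$ is divisible by $u^{k+1}$, we obtain
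\begin{equation}\label{eq:tri}
x^{-k}f\equiv\sum_{j=0}^kE_j\kappa^{j-k}u^{k-j}\exp\Big(-\sum_{r\geq1}\frac{s_r(p_{L+j})-ns_r(\phi)}{r\kappa^r}u^r\Big)\pmod{u^{k+1}}.
\end{equation}
Here $|L+j-N|\leq D$ and $n-N/d$ is bounded. So, coefficient by coefficient up to $u^k$, the left side is $1+O(\eta_N)$ and each exponential is $e^{-tu-\sigma u^2/2}+O(\eta_N)$. Comparing coefficients gives a unit triangular system of bounded size for the numbers $E_j\kappa^{j-k}$. Without the error terms its solution is $h_{k-j}$, and therefore
\[
E_j=\kappa^{k-j}\left(h_{k-j}+O(\eta_N)\right).
\]

Now order the basis by degree and expand it in the $p_j=\pi_j/\|\pi_j\|$. If $I\supset I_L$, the minor with rows $I$ is $\prod_{j\in I}\|\pi_j\|$ times a determinant of bounded size in the $E_j$. By \eqref{eq:shift}, it equals $\kappa^{k_0+\cdots+k_{N'-1}}\omega_I(\tau_{N',I}+O(\eta_N))$. Passing to the basis $q_0,\ldots,q_{N'-1}$ multiplies all minors by the same nonzero factor.
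\end{proof}

If $\Delta_{N,I}\neq0$, then $V_N$ has a unique basis of the form
\begin{equation}\label{eq:graph}
p_k+\sum_{j\notin I}Z_{j,k}\,p_j,\quad k\in I,\qquad\text{and}\qquad Z_{j,k}=\pm\frac{\Delta_{N,(I\setminus\{k\})\cup\{j\}}}{\Delta_{N,I}}
\end{equation}
by Cramer's rule. The number of nonzero $Z_{j,k}$ is bounded. We say that $V_N$ \emph{concentrates} on a set $I$, depending on $N$, if $\max_{I'\neq I}|\Delta_{N,I'}/\Delta_{N,I}|\to0$. By \eqref{eq:graph}, the orthogonal projections onto $V_N$ and onto $\spn\{p_j:j\in I\}$ then differ by $o(1)$ in norm. In particular,
\begin{equation}\label{eq:single}
\text{if $V_N$ concentrates on $I$ and $V_{N+1}$ on $I\cup\{j\}$, then }\|q_N\mp p_j\|\to0
\end{equation}
for a suitable choice of signs. By Proposition~\ref{prop:minors}, $V_N$ concentrates on $I_N$ whenever $\tau_N\neq0$.

\subsection{Entries}\label{sect:entries}

\begin{prop}\label{prop:entries}
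Suppose that $\tau_N\tau_{N+1}\neq0$. Then $Q_{N,N}\to1$ and, for each $j\geq1$,
\begin{equation}\label{eq:entries}
\begin{split}
Q_{N+j,N}&=\ve_{N+j,N}\Big(\frac{\tau^{+j}_{N+1}}{\tau_{N+1}}+o(1)\Big),\\
Q_{N-j,N}&=(-1)^j\ve_{N,N-j}\Big(\frac{\tau^{-j}_{N}}{\tau_{N}}+o(1)\Big).
\end{split}
\end{equation}
\end{prop}
\begin{proof}
Let $Z$ and $\widetilde Z$ be the matrices in \eqref{eq:graph} for $V_N$ with $I=I_N$, and for $V_{N+1}$ with $I=I_{N+1}$. The signs there are $(-1)^{N-1-k}$ and $(-1)^{N-k}$. By \eqref{eq:minors}, both $Z_{j,k}$ and $\widetilde Z_{j,k}$ are $O(\ve_{j,k})$, and
\[
\widetilde Z_{N+j,N}=\ve_{N+j,N}\Big(\frac{\tau^{+j}_{N+1}}{\tau_{N+1}}+o(1)\Big),\qquad
Z_{N,N-j}=(-1)^{j-1}\ve_{N,N-j}\Big(\frac{\tau^{-j}_{N}}{\tau_{N}}+o(1)\Big).
\]
The conditions $q_N\in V_{N+1}$ and $q_N\perp V_N$ read
\[
Q_{j,N}=\sum_{k\leq N}\widetilde Z_{j,k}Q_{k,N}\quad(j>N),\qquad Q_{k,N}=-\sum_{j\geq N}Z_{j,k}Q_{j,N}\quad(k<N).
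\]
The sums have boundedly many terms and $|Q_{j,N}|\leq1$. So the off-diagonal entries tend to $0$, and $Q_{N,N}\to1$. Since $\ve_{j,k}=\ve_{j,N}\ve_{N,k}$ for $k<N<j$, the terms with $k<N$ in the first sum are $o(\ve_{j,N})$, and those with $j>N$ in the second are $o(\ve_{N,k})$. The remaining terms give \eqref{eq:entries}.
\end{proof}

Both proofs remain valid if the monic polynomial $\phi$ varies with $N$ in a bounded set.

\subsection{Symmetric curves}\label{sect:sym}
Let $\nu(N)$ be the smallest element of $\NN_0$ that has the parity of $k_N$ and is not among $\nu(0),\ldots,\nu(N-1)$.

\begin{prop}\label{prop:sym}
Suppose that $\mu$ is even, that $\phi$ is even (or odd, if $m=1$), and that \eqref{eq:H} holds with $t=0$ and $\sigma\neq0$. Then $\|q_N\mp p_{\nu(N)}\|\to0$. Moreover, $\nu(N)\neq N$ for infinitely many $N$, and $\tau_N(0;\sigma)=0$ for infinitely many $N$.
\end{prop}
\begin{proof}
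Each $f_a$ has the parity of $k_a$, and each $p_j$ has the parity of $j$. So $\Delta_{N,I}=0$ unless $I$ has as many even elements as $M_N$. The same holds for $\tau_{N,I}$, because $h_k(0;\sigma)=0$ for odd $k$.

Every such $I$ arises from $I_N^*=\{\nu(0),\ldots,\nu(N-1)\}$ by increasing some elements. Hence $\omega_I=o(\omega_{I_N^*})$ for all $I\neq I_N^*$ with $\Delta_{N,I}\neq0$. Since $h_{2l}(0;\sigma)=(\sigma/2)^l/l!$, the determinant $\tau_{N,I_N^*}$ splits into an even and an odd block, each a Wronskian of distinct monomials $z^l/l!$ at $z=\sigma/2$. It is therefore nonzero, and $V_N$ concentrates on $I_N^*$. The same argument applies to $V_{N+1}$, and \eqref{eq:single} gives the first claim.

For the other two claims it suffices to show that $I_N^*\neq I_N$ infinitely often. If $d-m$ is even, the consecutive products $x^m\phi^j$ and $\phi^{j+1}$ have degrees of equal parity, so $\nu$ is not eventually the identity. Otherwise $m=1$ and $d$ is even. For $N=d(d+1)/2$, the excess of even over odd elements of $M_N$ is $\sum_{i<d}(-1)^i(d-i)=d/2\geq2$. By \eqref{eq:period} the excess is the same for $N+nd$, whereas for an initial segment of $\NN_0$ it is $0$ or $1$.
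\end{proof}

\subsection{Existence of a periodic limit}
The next result needs no assumption on $\phi$.

\begin{prop}\label{prop:exist}
If $\mu=w$ is classical, then as $N\to\infty$ in a residue class modulo $d$, the vectors $(Q_{N+j,N})_j$ converge after multiplication by suitable signs.
\end{prop}
\begin{proof}
By the explicit formulae for classical OPs, $\beta_l^2$ and the coefficient of $x^{l-r}$ in $\pi_l$ are rational functions of $l$ for large $l$. By Newton's identities, so is $s_r(p_l)$. For fixed $K$, equation \eqref{eq:tri} with $\kappa=1$ then shows that the $E_j$ are rational in $n$.

The minor $\Delta_{N,M_N}$ is nonzero by triangularity. For fixed $(I\setminus I_L)-L$, the ratio $\Delta_{N,I}/\Delta_{N,M_N}$ is a rational function of $n$ times a fixed number of factors $\beta_{L+j}^{\pm1}$. It is thus eventually zero or asymptotic to a constant times a power of $n$. Hence the unit vector of minors converges up to sign, and so does the projection onto $V_N$, when indices are counted from $L$. The projection onto $q_N$ is the difference of two such projections.
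\end{proof}

\section{OPs for Jacobi, Laguerre and general weights}

Let
\[
T_N=s_1(p_N)-Nc=\sum_{j<N}(\alpha_j-c).
\]

\begin{thm}\label{thm:generic}
Suppose that $|T_N|/(\sqrt N\rho_N)\to\infty$. Then \eqref{eq:entries} holds with $\kappa=T_N$ and $(t,\sigma)=(1,0)$. In particular, $\|q_N-p_N\|=O(\rho_N/|T_N|)$ and
\begin{equation}\label{eq:first}
Q_{N+1,N}=\frac{\beta_N}{T_N}\,(e_{N+1}+o(1)),\qquad Q_{N-1,N}=-\frac{\beta_{N-1}}{T_N}\,(e_N+o(1)).
\end{equation}
The hypothesis holds, and $\|q_N-p_N\|=O(N^{-1})$, in each of these cases:
\begin{enumerate}
\item $\mu$ is any measure supported in a compact interval not containing $c$;
\item $\mu=w$ or $\phi w$ with $w$ a Jacobi weight and $c\neq0$; here $\beta_N/T_N\sim-1/(2cN)$;
\item $\mu=w$ or $\phi w$ with $w$ a Laguerre weight; here $\beta_N/T_N\sim1/N$.
\end{enumerate}
\end{thm}
\begin{proof}
We check \eqref{eq:H} using \eqref{eq:crude}. For $r=1$, we have $s_1(p_{N+j})-Nc=T_N+O(\rho_N)$. For $r\geq2$, the quotient in $\eta_N$ is $O(N\rho_N^r/|T_N|^r)=o(1)$. Also $\beta_{N+j}/T_N\to0$. By \eqref{eq:mono}, $\tau_N(1;0)\neq0$ and $\tau_N'(1;0)=e_N\tau_N(1;0)$, so Proposition~\ref{prop:entries} gives the first part. In case (1), $\rho_N$ is bounded and $|T_N|\geq N\delta$, where $\delta$ is the distance from $c$ to the interval. Cases (2) and (3) follow from Proposition~\ref{prop:uni}.
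\end{proof}

The rate in (2) and (3) cannot be improved. Indeed, the consecutive products $x^m\phi^j$ and $\phi^{j+1}$ differ in degree by $d-m\geq2$, so $e_N>0$ for infinitely many $N$. Nor can the condition $c\neq0$ in (2) be dropped.

\begin{cor}\label{cor:geg}
Let $w=(1-x^2)^\lambda$, let $\phi$ be even (or odd, if $m=1$) with $s_2(\phi)\neq d/2$, and let $\mu=w$ or, if $m=2$, $\mu=\phi w$. Then $\|q_N\mp p_{\nu(N)}\|\to0$.
\end{cor}
\begin{proof}
By symmetry and Proposition~\ref{prop:uni}, \eqref{eq:H} holds with $\kappa=\sqrt N$, $t=0$ and $\sigma=1/2-s_2(\phi)/d$. Apply Proposition~\ref{prop:sym}.
\end{proof}

These results cover all eight matrices plotted in~\cite[Figs.~1 and~2]{FOX}: six fall under Theorem~\ref{thm:generic}(2) and two under Corollary~\ref{cor:geg}. They also show that the explicit basis of~\cite[Prop.~4.1]{FOX} on even quartics $y^2=\phi$, for which $q_N=\pm p_{\nu(N)}$, is unstable. For a Jacobi weight, any perturbation that makes $c\neq0$ changes the limit to $p_N$.

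The crossover takes place at $c\asymp N^{-1/2}$. Let $\mu=w$ be a Jacobi weight, so that $\alpha_n=O(n^{-2})$ and $s_1(p_N)=O(1)$. Let the monic $\phi$ vary in a bounded set, with $\sqrt N\,c\to t$ and $1/2-s_2(\phi)/d\to\sigma$. Then \eqref{eq:H} holds with $\kappa=-\sqrt N$, and
\[
Q_{N-1,N}=\frac1{2\sqrt N}\Big(\frac{\tau_N'(t;\sigma)}{\tau_N(t;\sigma)}+o(1)\Big)
\]
provided that $\tau_N\tau_{N+1}\neq0$ at $(t;\sigma)$. For the Hermite weight, this intermediate regime occurs on every fixed curve.

\section{OPs for the Hermite weight}

In this section $w=e^{-x^2/2}$, and $\mu=w$ or, if $m=2$, $\mu=\phi w$. For $m=2$, positivity of $\phi$ forces $d$ to be even. We set $\sigma=1$ and define
\[
\CE_{m,d}=\{t\in\RR:\tau_{N_0}(t)\cdots\tau_{N_0+d-1}(t)=0\},\qquad
v_N=\frac t2+\frac{\tau_{N+1}'}{\tau_{N+1}}-\frac{\tau_N'}{\tau_N}.
\]

\subsection{The dressing chain}
The first half of the next proposition is a rescaled special case of~\cite[Prop.~3.16]{CGGM}. The second half uses a local analysis of the kind introduced by Duistermaat and Gr\"unbaum~\cite{DG}.

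\begin{prop}\label{prop:chain}
For $N\geq N_0$, the rational functions $v_N$ have period $d$ in $N$ and satisfy
\begin{equation}\label{eq:chain}
(v_N+v_{N+1})'+v_{N+1}^2-v_N^2=k_{N+1}-k_N,\qquad v_N+\cdots+v_{N+d-1}=\frac{d}2\,t.
\end{equation}
If $c\in\CE_{m,d}$, and if $c\neq0$ or $d$ is odd, then $c$ is a simple zero of $\tau_N$ for some $N\geq N_0$.
\end{prop}
\begin{proof}
Periodicity and the sum rule follow from $\tau_{N+d}=\tau_N$. The generating function gives $h_k''+th_k'=kh_k$, so $\psi_k=e^{t^2/4}h_k$ solves $\psi''=(t^2/4+k+1/2)\psi$. Let $W_N=\Wr(\psi_{k_0},\ldots,\psi_{k_{N-1}})=\pm e^{Nt^2/4}\tau_N$. Crum's theorem~\cite{Crum} states that $W_{N+1}/W_N$ solves $\Psi''=(U_N+k_N+1/2)\Psi$, where
\[
U_N=t^2/4-2(\log W_N)''=t^2/4-N-2(\log\tau_N)''.
\]
The logarithmic derivative of $W_{N+1}/W_N$ is $v_N$, and $U_{N+1}=U_N-2v_N'$. Hence
\begin{equation}\label{eq:ric}
v_N'+v_N^2=U_N+k_N+\tfrac12,\qquad -v_N'+v_N^2=U_{N+1}+k_N+\tfrac12,
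\end{equation}
and eliminating $U_{N+1}$ gives \eqref{eq:chain}.

Let $z_N\geq0$ be the order of $\tau_N$ at $c$, and put $\delta_N=z_{N+1}-z_N$. Near $c$,
\[
v_N=\frac{\delta_N}{t-c}+b_N+O(t-c),\qquad U_N=\frac{2z_N}{(t-c)^2}+O(1),
\]
for some $b_N$. Comparing polar parts in \eqref{eq:ric} gives
\begin{equation}\label{eq:polar}
2z_N=\delta_N(\delta_N-1),\qquad 2z_{N+1}=\delta_N(\delta_N+1),\qquad \delta_Nb_N=0.
\end{equation}
Suppose that $z_N>0$ for all $N\geq N_0$. Then every $\delta_N$ is nonzero, so every $b_N$ vanishes, and the sum rule gives $c=0$. Moreover, \eqref{eq:polar} shows that $z_N=l_N(l_N+1)/2$ with integers $l_N\geq0$ satisfying $l_{N+1}=l_N\pm1$, so the period $d$ is even. Under our hypotheses, therefore, some $z_N$ is zero. As $c\in\CE_{m,d}$, periodicity gives an $N$ with $z_N=0<z_{N+1}$. Then $\delta_N=1$ by \eqref{eq:polar}, that is, $z_{N+1}=1$.
\end{proof}

The system \eqref{eq:chain} is the dressing chain of period $d$. It reduces to the fourth Painlev\'e equation for $d=3$ and to the fifth for $d=4$~\cite{VS,Adler}.

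\subsection{The exceptional set}

\begin{thm}\label{thm:hermite}
Let all the $\tau$'s and $v_N$ be evaluated at $t=c$.
\begin{enumerate}
\item If $c\notin\CE_{m,d}$, then $\|q_N-p_N\|=O(N^{-1/2})$. For each $j\geq1$,
\[
Q_{N+j,N}=\frac{(-1)^j}{N^{j/2}}\Big(\frac{\tau^{+j}_{N+1}}{\tau_{N+1}}+o(1)\Big),\qquad
Q_{N-j,N}=\frac1{N^{j/2}}\Big(\frac{\tau^{-j}_N}{\tau_N}+o(1)\Big),
\]
and
\begin{equation}\label{eq:diag}
\la xq_N,q_N\ra_\mu=\alpha_N(\mu)+c-2v_N+o(1).
\end{equation}
\item Let $N\to\infty$ in a residue class modulo $d$ on which $c$ is a simple zero of $\tau_N$. Then $V_N$ concentrates on $I_{N-1}\cup\{N\}$. If also $\tau_{N-1}\tau_{N+1}\neq0$, then two OPs are exchanged:
\[
\|q_{N-1}\mp p_N\|\to0,\qquad \|q_N\mp p_{N-1}\|\to0.
\]
\item Suppose that $c\neq0$, or $d$ is odd, or $d=4$, or $\phi$ is even. Then $\|q_N-p_N\|\to0$ if and only if $c\notin\CE_{m,d}$.
\end{enumerate}
\end{thm}
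\begin{proof}
Take $\kappa=-N$ and $(t,\sigma)=(c,1)$. By Proposition~\ref{prop:uni} and \eqref{eq:crude}, the term with index $r$ in $\eta_N$ is $o(N^{-1/2})$ for $r=1$, $O(N^{-1})$ for $r=2$, $O(N^{-3/2})$ for $r=3$, and $O(N^{1-r/2})$ for $r\geq4$. Thus \eqref{eq:H} holds, with
\begin{equation}\label{eq:etaH}
\eta_N=o(N^{-1/2}),\qquad \beta_{N+j}/\kappa\sim-N^{-1/2}.
\end{equation}

(1) The formulae for the entries are \eqref{eq:entries}, and they imply the bound on $\|q_N-p_N\|$. Next,
\[
\la xq_N,q_N\ra_\mu=\sum_j\alpha_jQ_{j,N}^2+2\sum_j\beta_jQ_{j,N}Q_{j+1,N}.
\]
Since $\alpha_j,\beta_j=O(\sqrt N)$ within the band, the first sum is $\alpha_N+O(N^{-1/2})$, and in the second only $j=N-1$ and $j=N$ contribute to the limit. They give $2\tau_N'/\tau_N-2\tau_{N+1}'/\tau_{N+1}+o(1)$, which is \eqref{eq:diag}.

(2) Put $\ell(I)=\sum_{j\in I}j-N(N-1)/2$. By \eqref{eq:etaH}, $|\omega_I/\omega_{I_N}|\sim N^{-\ell(I)/2}$ for $I_L\subset I\subset I_{N+D}$. The only set with $\ell=0$ is $I_N$, and the only set with $\ell=1$ is $I_{N-1}\cup\{N\}$. By \eqref{eq:minors}, the quantity $|\Delta_{N,I}/(A\omega_{I_N})|$ is
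\[
O(\eta_N)=o(N^{-1/2})\ \text{ if }\ell=0,\qquad N^{-1/2}(|\tau_N'|+o(1))\ \text{ if }\ell=1,\qquad O(N^{-1})\ \text{ if }\ell\geq2.
\]
As $\tau_N'\neq0$, the minor with $\ell=1$ dominates. If $\tau_{N\pm1}\neq0$, then $V_{N\pm1}$ concentrates on $I_{N\pm1}$, and \eqref{eq:single} gives the exchange.

(3) Sufficiency is (1). Conversely, let $c\in\CE_{m,d}$. If $\phi$ is even, Proposition~\ref{prop:sym} shows that $\|q_N-p_N\|\not\to0$. In the other cases $c$ is a simple zero of some $\tau_N$, by Proposition~\ref{prop:chain} or, for $d=4$, by the lists in section~\ref{sect:ex}. Along that residue class, (2) shows that the projection of $p_{N-1}$ onto $V_N$ tends to zero. Since $q_{N-1}\in V_N$, it follows that $\|q_{N-1}-p_{N-1}\|\to\sqrt2$.
\end{proof}

For $m=1$ we have $\alpha_N=0$, so \eqref{eq:diag} says that the diagonal of the Jacobi matrix for multiplication by $x$ has the periodic limit $c-2v_N(c)$. By Proposition~\ref{prop:sym}, $0\in\CE_{m,d}$ in every case.

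\subsection{Examples}\label{sect:ex}
For $(m,d)=(1,3)$, the degrees $k_a$ are $0,1,3,2,4,6,5,\ldots$, and for $(m,d)=(2,4)$ they are $0,1,2,4,3,5,6,8,7,\ldots$. In both cases, for $N\geq1$, $\tau_N=t$ if $d$ divides $N$ and $\tau_N=1$ otherwise. So $\CE_{1,3}=\CE_{2,4}=\{0\}$.

For $(m,d)=(1,4)$, the degrees are $0,1,4,2,5,8,3,6,9,12,\ldots$, and we may take $N_0=3$. We find
\begin{align*}
\tau_3&=h_2=\tfrac12(t^2+1),&\tau_4&=h_1=t,\\
\tau_5&=\Wr(h_1,h_2)=\tfrac12(t^2-1),&\tau_6&=\Wr(h_1,h_2,h_5)=\tfrac1{20}\,t(t^4-5).
\end{align*}
Hence
\[
\CE_{1,4}=\{0,\pm1,\pm5^{1/4}\}.
\]
All the zeros are simple, and cyclically consecutive Wronskians have no common zero. So Theorem~\ref{thm:hermite} gives the limit on every quartic $y=\phi(x)$. It is the identity, except that columns $N-1$ and $N$ are exchanged for even $N$ if $c=0$, for $N\equiv1\pmod4$ if $c=\pm1$, and for $N\equiv2\pmod4$ if $c=\pm5^{1/4}$.

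For $c=\pm1$ the exchange is between two OPs of the same degree. For $c=\pm5^{1/4}$ it is between OPs of different degrees, because $V_{4n-2}$ is the space of all polynomials of degree at most $n$ on the curve when $n\geq2$. It then cannot be removed by choosing another orthonormal basis in each degree.

\subsection{Determinantal point processes}
Let $m=1$, and consider the determinantal process of $N$ points on the curve whose kernel is the reproducing kernel of $V_N$. The abscissae $x_1,\ldots,x_N$ have joint density $\Phi^2\prod_iw(x_i)$, where $\Phi=\det(q_a(x_i))/\sqrt{N!}$. With $p_a$ in place of $q_a$, this is the eigenvalue density of the Gaussian unitary ensemble (GUE). Put $S=N^{-1/2}\sum_ix_i$.

\begin{cor}\label{cor:dpp}
Let $N\to\infty$ in a residue class modulo $d$. If $\tau_N(c)\neq0$, then the total variation distance between the law of the abscissae and the GUE law tends to zero, and $S$ is asymptotically standard normal. If $c$ is a simple zero of $\tau_N$, then the distance to the GUE law reweighted by $S^2$ tends to zero, and the limiting law of $S$ has density $s^2e^{-s^2/2}/\sqrt{2\pi}$.
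\end{cor}
\begin{proof}
By the Cauchy--Binet formula, $\Phi=\sum_I\Delta_{N,I}\Phi_I$, where the functions $\Phi_I=\det(p_j(x_i))_{j\in I}/\sqrt{N!}$ are orthonormal. If $V_N$ concentrates on $I$, then $\Phi\mp\Phi_I\to0$ in $L^2$, and so $\Phi^2-\Phi_I^2\to0$ in $L^1$. In the first case $I=I_N$. In the second, $I=I_{N-1}\cup\{N\}$ and $\Phi_I=S\,\Phi_{I_N}$. This holds because $\pi_N=x^N+O(x^{N-2})$, because $\beta_{N-1}=\sqrt N$, and because replacing $x^{N-1}$ by $x^N$ multiplies the Vandermonde determinant by $\sum_ix_i$. Under the GUE law, $S$ is $N^{-1/2}$ times the trace and is standard normal.
\end{proof}

Thus, for the polynomials of degree at most $n$ on a quartic $y=\phi(x)$, the statistic $S$ is asymptotically normal exactly when $c\notin\{0,\pm5^{1/4}\}$.

\section{Conclusion}

We have shown that, for the classical weights, the connection matrices of~\cite{FOX} tend to the identity outside finitely many values of the mean of the zeros of $\phi$. For $c\neq0$ the criterion is exact: there are no exceptions for Jacobi and Laguerre weights, and for the Hermite weight the exceptions are poles of a rational solution of the dressing chain.

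Three questions are not settled here. The first is the limit for Jacobi weights with $c=0$, outside Corollary~\ref{cor:geg}. The second is whether Theorem~\ref{thm:hermite}(3) also holds when $c=0$, $d\geq6$ is even and $\phi$ is not even. The third is the limit of $V_N$ at a multiple zero of $\tau_N$ without symmetry. In each case Proposition~\ref{prop:exist} shows that $Q(w)$ has a periodic limit, but we have no closed form for it.

\appendix

\section{Proof of Proposition~\ref{prop:uni} for the weight $\phi w$}\label{sect:app}

Let $w$ be a Laguerre or Hermite weight. We may assume that $\phi$ is monic.

\subsection*{Zeros}
Let $x_1<\cdots<x_{N+d}$ and $\lambda_i$ be the nodes and weights of the Gauss rule for $w$, and let $X=\max_i|x_i|$. The rule is exact in degree $2N+d-1$. Hence the matrix $B$ with entries $(\lambda_i\phi(x_i))^{1/2}p_k(\phi w;x_i)$, $k<N$, has orthonormal columns, and $B^\top\operatorname{diag}(x_i)B=J_N(\phi w)$. By Cauchy interlacing, the zeros $y_1<\cdots<y_N$ of $p_N(\phi w)$ satisfy $x_i\leq y_i\leq x_{i+d}$. This gives the bounds on $\rho_N$. Since $\sum_{i\leq N}(x_{i+d}-x_i)\leq2dX$, it also gives
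\[
s_r(p_N(\phi w))=s_r(p_{N+d}(w))+O(X^r).
\]
It remains to prove the claims on $\beta_N$ and, for the Hermite weight, on $s_1$.

\subsection*{The raising matrix}
Let $R=(r_{k,l})$, where $r_{k,l}=\la p_l(w),p_k(\phi w)\ra_{\phi w}$, be the raising matrix of~\cite[sect.~2]{FOX}. It has bandwidths $(0,d)$, and
\begin{equation}\label{eq:raise}
R^\top R=\phi(J(w)),\qquad \phi\,p_N(\phi w)=\sum_{j=0}^dr_{N,N+j}\,p_{N+j}(w).
\end{equation}
Put $b=\beta_N(w)$ and $g_N(z)=b^{-d/2}\sum_{j=0}^dr_{N,N+j}z^j$. Let $g(z)=(1+z)^d$ in the Laguerre case and $g(z)=(1+z^2)^{d/2}$ in the Hermite case. We claim that $g_N\to g$.

By the formulae for $\alpha_n$ and $\beta_n$, the entries of $b^{-d}\phi(J(w))$ near position $(N,N)$ converge to those of the Toeplitz matrix with symbol $|g|^2$. Given a Laurent polynomial $\xi=\sum_j\xi_jz^j$, apply $R$ to the vector with $\xi_j$ in position $N+j$, and bound the $N$th entry of the result by its norm. This gives
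\[
\Big|\int\overline{g_N}\,\xi\Big|^2\leq\int|g|^2|\xi|^2+o(1),
\]
where the integrals are means over the unit circle. Taking $\xi=z^j$ shows that the $g_N$ are bounded. Any limit point $g_*$ satisfies the inequality without the error term, and by density it does so for all continuous $\xi$.

Choose $\xi=g_*/(|g|^2+\delta)$ with $\delta>0$, and let $H=\int|g_*|^2/(|g|^2+\delta)$. The inequality gives $H^2\leq H$. Letting $\delta\to0$, we find that $g_*/g$ is square integrable. All $d$ zeros of $g$ lie on the unit circle and $\deg g_*\leq d$, so $g_*$ is a constant multiple of $g$. The $(N,N+d)$ entry of $R^\top R$ is $r_{N,N}r_{N,N+d}\sim b^d$, and $r_{N,N}>0$, so the constant is $1$. This proves the claim.

Comparing leading coefficients gives $r_{N,N}=\|\pi_N(\phi w)\|_{\phi w}/\|\pi_N(w)\|_w$. Therefore $\beta_N(\phi w)/\beta_N(w)=r_{N+1,N+1}/r_{N,N}\to1$. For the Hermite weight, the two leading coefficients in \eqref{eq:raise} give
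\[
s_1(\phi)+s_1(p_N(\phi w))=-\beta_{N+d-1}(w)\,\frac{r_{N,N+d-1}}{r_{N,N+d}}=o(\sqrt N),
\]
because the coefficient of $z^{d-1}$ in $g$ is zero. \qed

\end{document}
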